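# On the fluctuations of optimal stable matchings and of their linear programming bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal stable roommates problem for an even number $n$ of persons whose costs for one another are independent and uniform on $(0,1)$, each person preferring cheaper roommates. Conditioned on the existence of a stable matching, the optimal cost minus $\sqrt n$ converges to a normal law of variance $1/2$. The gap to the standard linear programming bound is of order $n^{-1/6}$, and is governed by the maximum of Brownian motion minus a parabola. The odd cyclic preference cuts of Teo and Sethuraman reduce this gap to at most $n^{-1/4+o(1)}$ with high probability. For stable marriage with the same random costs, the stable matchings in which both sides pay order $\sqrt n$ fluctuate around Pittel's hyperbola as an Ornstein–Uhlenbeck process. The imbalance between the sides in the optimal marriage follows Chernoff's law in the limit. The results also hold when costs are replaced by ranks divided by $n$.

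*Keywords:* Stable matching; Linear programming; Cutting planes; Central limit theorem; Cube-root asymptotics

## 1. Introduction

An even number $n$ of persons are to be divided into pairs. Person $i$ pays $c(i,j)$ when paired with $j$, and prefers smaller costs. A perfect matching is *stable* if no two persons prefer each other to their partners, and an instance is *solvable* if it has a stable matching. The optimal stable roommates problem asks for a stable matching of least total cost. Feder [6] showed that it is NP-hard.

Teo and Sethuraman [18] attacked the problem by adding odd cyclic preference inequalities [17] to the relaxation of Abeledo and Rothblum [1]. Their experiments with independent uniform costs revealed two phenomena. The basic relaxation was exact less often on larger instances, while the cuts repaired it almost completely. Also, the standard deviation of the optimum hardly changed with $n$, although its mean nearly tripled. They left this second observation for further investigation. In this paper we determine the limiting behaviour behind both.

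The first-order behaviour is due to Pittel. He proved that the number $X$ of stable roommates matchings has $\mathbb EX\to e^{1/2}$ and $\mathbb EX^2=O(\sqrt n)$, and that their total ranks are asymptotic to $n^{3/2}$ [15]. For $n$ men and $n$ women, he proved that the least total rank of a stable marriage is asymptotic to $2n^{3/2}$ in probability. He also proved a *law of hyperbola*: the product of the rank sums of the two sides is $n^3(1+O(n^{-\lambda}))$ for every $\lambda<1/4$ [14]. Ahlberg, Deijfen and Lo [2] obtain fluctuation theorems for symmetric costs, where the stable matching is unique and greedy.

Two difficulties separate these results from a limit law for the optimum. (1) We must minimize over many dependent solutions, whose costs differ by much less than the error in the law of hyperbola. (2) We must condition on solvability, whose probability tends to zero by a theorem of Chin and Michelen [4]. (Its sharp asymptotics are the subject of a manuscript of Studebacker [16], which we have not seen. We claim nothing new about that probability.)

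For independent uniform costs, our contributions are the following.

- We prove a central limit theorem for the optimal roommates cost, given solvability. Its standard deviation converges to $1/\sqrt2$.
- Under the same conditioning, we find the limit law of the gap of the basic relaxation. That relaxation is exact with probability tending to zero, and the cuts remove all but a vanishing fraction of its gap.
- We find the limiting shape of the middle of the lattice of stable marriages. This gives limit laws for the optimal cost, for the imbalance of the optimal marriage, and for the cost of removing that imbalance.

## 2. Formulation of the problem

For a nonnegative symmetric matrix $x$ with zero diagonal, let
$$V(i,j)=\sum_{l:\,c(j,l)\ge c(j,i)}x_{jl}.$$
This is the extent to which $j$ receives $i$ or someone worse. The polytope $P_{\rm FSM}$ is defined by
$$\sum_jx_{ij}=1,\qquad V(i,j)+V(j,i)-x_{ij}\le1 .$$
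The second family consists of the *paired inequalities*. The polytope $P_{\rm SR}$ has the additional constraints
$$\sum_{k=0}^{2m}V(i_{k-1},i_k)\le m,\tag{1}$$
one for each closed walk $i_0,\dots,i_{2m}$ in which every $i_k$ prefers $i_{k+1}$ to $i_{k-1}$. Indices are cyclic, and persons may repeat. Both polytopes contain all stable matchings [17,18]. Let $Z_{\rm FSM}\le Z_{\rm SR}\le Z_{\rm IP}$ be the minima of $\sum_{i\ne j}c(i,j)x_{ij}$ over the two polytopes and over the stable matchings.

We use the doubled market, in which each person occurs once as a proposer and once as a receiver (cf. Refs. [5,18]). For a permutation $\pi$ without fixed points put
$$a_i=c(i,\pi(i)),\quad b_j=c(j,\pi^{-1}(j)),\quad A=\sum_i a_i,\quad B=\sum_j b_j .$$
We call $\pi$ *stable* if there are no $i\neq j$ with $c(i,j)<a_i$ and $c(j,i)<b_j$. Its cost is $C(\pi)=(A+B)/2$. The stable matchings are the stable involutions. In the marriage problem we use the same notation, with $\pi$ a bijection from the men to the women.

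**Lemma 1** (see Ref. [1]). *If $x\in P_{\rm FSM}$ and $x_{ij}>0$, the paired inequality for $\{i,j\}$ is tight. Every $x\in P_{\rm FSM}$ is a convex combination of stable permutations, and $Z_{\rm FSM}$ is the least cost of a stable permutation.*

An *offer* at $\pi$ is a pair $(i,j)$ with $c(i,j)>a_i$ and $c(j,i)<b_j$. Its *value* is $c(j,i)$. The *first offer* of $i$ is the one with least $c(i,j)$, and $f(i)$ denotes its receiver. A *rotation* at $\pi$ is a cycle of the map $i\mapsto\pi^{-1}(f(i))$. To *eliminate* it is to assign $f(i)$ to each of its members.

**Lemma 2** (see Ref. [9], Chapters 1 and 2).

*(a) The stable permutations form a distributive lattice, with $\pi\le\pi'\iff a\le a'\iff b\ge b'$. The join has vectors $\max(a,a')$ and $\min(b,b')$, and the meet is dual.*

*(b) If some stable permutation maps $i$ to $j$, then in every stable permutation $a_i-c(i,j)$ and $c(j,i)-b_j$ have the same sign.*

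*(c) Eliminating rotations preserves stability. If $\pi'>\pi$, then some member of a rotation at $\pi$ is worse off in $\pi'$. Eliminating any rotation with such a member gives a permutation $\le\pi'$.*

In the roommates problem, inversion exchanges $a$ and $b$ and reverses the order. Hence $\pi\vee\pi^{-1}$ has the same cost as $\pi$ and satisfies $b\le a$. Moreover, if $M$ is a stable matching and $\omega\le\omega^{-1}$, distributivity shows that
$$(M\vee\omega)\wedge\omega^{-1}\ \text{ is a stable matching between }\omega\text{ and }\omega^{-1}.\tag{2}$$

From now on all costs are independent and uniform on $(0,1)$. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. An event holds *quite surely* (q.s.) if its complement has negligible probability. We write $\tilde O(t)$ for a quantity bounded in absolute value by $t$ times a fixed power of $\log n$.

Let $\mathbb P^*$ be the law of the instance given that a fixed perfect matching is stable. An event $\mathcal E$ that is invariant under relabelling satisfies $\mathbb P^*(\mathcal E)=\mathbb E[X;\mathcal E]/\mathbb EX$. By Pittel's moment bounds and the Cauchy–Schwarz inequality, an invariant event that holds q.s. also holds q.s. under $\mathbb P^*$, and q.s. given solvability.

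## 3. The optimal cost of a random instance

Let $W$ be a standard two-sided Brownian motion.

**Theorem 3.** *Let $n\to\infty$ through even values, and condition the random roommates instance on solvability.*

*(a) Jointly in distribution,*
$$\Big(Z_{\rm IP}-\sqrt n,\ \ n^{1/6}(Z_{\rm IP}-Z_{\rm FSM})\Big)\Rightarrow\Big(\xi,\ \ 2^{-1/3}\max_{t\ge0}\,(W(t)-t^2)\Big),$$
*where $\xi$ is normal with mean $0$ and variance $1/2$, and is independent of $W$. All moments of the first coordinate converge.*

*(b) Quite surely, every point of $P_{\rm SR}$ has cost $Z_{\rm IP}+\tilde O(n^{-1/4})$.*

The maximum in (a) is almost surely positive. Thus $Z_{\rm FSM}<Z_{\rm IP}$ with conditional probability tending to one, and $(Z_{\rm IP}-Z_{\rm SR})/(Z_{\rm IP}-Z_{\rm FSM})\to0$ in probability.

The proof has four steps.

*Step 1.* Show that the lattice is so thin that $A$ almost determines $B$.

*Step 2.* Show that the cuts confine a fractional solution to the part of the lattice spanned by the stable matchings.

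*Step 3.* Follow one chain through the lattice, and identify its Brownian limit.

*Step 4.* Prove the limit law under $\mathbb P^*$, and transfer it to the law given solvability.

We carry out Step 1 for marriage as well, for use in Section 5.

### 3.1. Central permutations

Take $K=10$ for roommates, and any $K\in[10,\log^3n]$ for marriage. Put $L=Kn^{-1/2}\log^2n$. A stable permutation is *central* if $A,B\le K\sqrt n$ and, in the roommates case, $b\le a$. It is *regular* if in addition $B\ge\sqrt n/(10K)$ and all $a_i,b_j\le L$.

**Lemma 4.** *Quite surely, every central permutation is regular, satisfies $AB=n+\tilde O(\sqrt n)$, and has $c(i,f(i))\le a_i+L$ for all $i$. Furthermore, q.s.:*

*(a) every stable marriage has $n/10\le AB\le8n$;*

*(b) every stable roommates matching costs at most $2\sqrt n$, and in every central roommates permutation the number $u$ of persons with $a_i>b_i$ is $B(A-B)+\tilde O(\sqrt n)$.*

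*The expected number of regular permutations with receiver vector in $db$ is at most*
$$e^{\tilde O(1)}\,n!\,B^{-n}\,db.\tag{3}$$

**Proof.** The *mass* of a set of vectors $(a,b)$ will mean the expected number of stable permutations with vectors in that set.

For marriage, given $(a,b)$, a permutation is stable with probability at most $\exp(-\sum_ia_i(B-b_{\pi(i)}))$. The volume element is $(AB)^{n-1}dA\,dB/(n-1)!^2$, and $A,B\le n$. So the ranges $AB\le n/10$ and $AB\ge8n$ have masses at most $n^{O(1)}(e/10)^n$ and $n^{O(1)}(8/e^3)^n$. For $B\ge\sqrt n/(10K)$, integrating out $a$ leaves $O(n!B^{-n})\,db$.

For roommates, let $g=a-b\ge0$ and $u=n-2m$. The persons with $g_i=0$ are those in transpositions. There are therefore at most $n!/(2^mm!)\le n!\,n^m/(2m)!$ permutations for a given $u$. By volume alone, the range $B\le\sqrt n/100$, $A\le10\sqrt n$ has mass at most $(11e/100)^n$.

A pair not used by $\pi$ must have $(c(i,j),c(j,i))$ outside a region of area $b_ib_j+g_ib_j+g_jb_i$. The probability of stability is thus at most
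$$\exp\Big(-\tfrac12B^2+\tfrac32\sum_ib_i^2-\sum_ig_i\big(B-b_i-b_{\pi(i)}-b_{\pi^{-1}(i)}\big)\Big).\tag{4}$$
For $u=0$, the measure $(n-1)!!\,e^{-B^2/2}db$ on $\mathbb R_+^n$ is a probability measure, under which $B$ has the chi distribution $\chi_n$. Since $\sum b_i^2\le B$, matchings of cost above $2\sqrt n$ have negligible mass. For general $u$ and $B\ge\sqrt n/100$, integrating out $g$ contributes $O(B^{-u})$. Summing over $m$, with $\sum_m(B^2/2)^m/m!\le e^{B^2/2}$, leaves
$$O(n!B^{-n})\exp\big(\tfrac32\textstyle\sum_ib_i^2\big)\,db .$$

Now $n!B^{-n}db$ is the product of $n\,dB/B$ and the uniform law of $b/B$ on the simplex. If $p$ is uniform on a simplex with between $n$ and $2n$ coordinates, $\lambda\le10\sqrt n$, and $\kappa$ is fixed, then
$$\mathbb E\exp\Big(\kappa\sum_i\min(\lambda p_i,1)^2\Big)=O(1).\tag{5}$$
To see this, write $p_i=E_i/\sum E_l$ with independent unit exponentials. The event $\sum E_l\ge n/2$ is independent of $p$ and has probability at least $1/2$. On it $\lambda p_i\le20E_i/\sqrt n$, which gives the bound $2(1+O(1/n))^{2n}$.

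In both problems, the range $\sqrt n/(10K)\le B\le K\sqrt n$ is therefore dominated by a measure of polynomial total mass. Under this measure the variables that we integrated out are exponentials of rate at least $B-3$. Their tails, the tails of $b/B$, and (5) show that irregular central permutations have negligible mass.

For regular permutations, $\sum b_i^2$ and the corrections to $B$ in the two exponents contribute $O(nL^2)=\tilde O(1)$. This proves (3). It also shows that, at the price of a factor $e^{\tilde O(1)}$, we may treat $AB$ as a Gamma$(n)$ variable for marriage. For roommates we may treat $m$ as Poisson with mean $B^2/2$, and $B(A-B)$ as Gamma$(u)$. Chernoff bounds at a sufficiently large power of $\log n$ overcome this factor and give the assertions about $AB$ and $u$.

Finally, given a regular permutation and its vectors, the unused pairs are independent. Each is uniform on the unit square outside a region of area at most $2L^2$. So $i$ has no offer within distance $L$ with probability at most $e^{-L(B-3L)}$, which is negligible. □

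### 3.2. The lattice is thin

Define $H=A-n/B$. By Lemma 4, q.s. $H=\tilde O(1)$ for every central permutation. We shall use the identity
$$A+B=2\sqrt n+H+\frac{(v-\sqrt n)^2}{v},\qquad v=A-H=\frac nB.\tag{6}$$
The next lemma rests on integrals for two simultaneous solutions, of the kind used in Refs. [12,15].

**Lemma 5.** *The following hold q.s.*

*(a) If $\pi_1,\pi_2$ and $\pi_1\wedge\pi_2$ are central, and $A_r=A(\pi_r)$, then*
$$A(\pi_1\vee\pi_2)\le\max(A_1,A_2)+\tilde O(1),$$
$$H(\pi_1)-H(\pi_2)=\tilde O\big(n^{-1/4}(1+|A_1-A_2|)^{1/2}\big).$$

*(b) At a central permutation, take $k$ first offers that form a union of cycles, or a simple path, of the map defining rotations. Then $k=\tilde O(\sqrt n)$. Substituting their costs into $a$ and $b$ changes $A$ and $B$ by $\tilde O(1)$, and $H$ by $\tilde O(n^{-1/4})$.*

*(c) Any two stable roommates matchings satisfy $A(M\vee M')=A(M)+\tilde O(1)$.*

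**Proof.** By Lemma 4 we need only count configurations in which the central permutations are regular and each proposer's cost increases by at most $L$.

(a) Let $\rho=\pi_1\wedge\pi_2$ and $B=B(\rho)$. Suppose that passing to $\pi_r$ moves $k_r$ proposers, increases $A$ by $\alpha_r$, and decreases $B$ by $y_rB$. The two sets of moving proposers are disjoint, as are the two sets of receivers. Put $k=k_1+k_2$ and $y_0=1-y_1-y_2$. We may assume $k_1\ge1$. If $k_2=0$, omit the corresponding variables.

Given $\rho$, there are at most $n!/(n-k)!$ choices of the new pairs. Their costs have joint density at most $(1-2L^2)^{-n}$. Stability of $\pi_r$ excludes all pairs with
$$a_i(\rho)<c(i,j)<a_i(\pi_r),\qquad c(j,i)<b_j(\pi_r).$$
These regions are disjoint; for roommates this uses $b\le a$. Disregarding the diagonal and the old and new pairs loses area $O(nL^2)$. The regions are thus empty with probability at most
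$$e^{\tilde O(1)}\exp\big(-\alpha_1B(1-y_1)-\alpha_2B(1-y_2)\big).$$

Integrate against (3), taking as coordinates the $k$ decrements of $b$ and the $n$ entries that remain after these decrements. The variables $\alpha_rB(1-y_r)$ become independent Gamma$(k_r)$ variables. Apart from $e^{\tilde O(1)}$, the remaining measure is
$$\frac{n\,dB}{B}\cdot\left[\frac{n!\;y_0^{\,n-k}y_1^{k_1-1}y_2^{k_2-1}}{(n-k)!\,(k_1-1)!\,(k_2-1)!}\,dy_1dy_2\right]\cdot\frac{y_0^{\,k-1}}{(1-y_1)^{k_1}(1-y_2)^{k_2}}.\tag{7}$$
The bracket is the Dirichlet distribution with parameters $(n-k+1,k_1,k_2)$. Since $1-y_1\ge1/(10K^2)$, the last factor is at most $10eK^2\exp(-k_1y_2-k_2y_1)$. Chernoff bounds and a sum over $k_1,k_2$ show that q.s. every configuration satisfies
$$\alpha_rB(\pi_r)=k_r+\tilde O(\sqrt{k_r}),\qquad ny_r=k_r+\tilde O(\sqrt{k_r}),\qquad k_1y_2=\tilde O(1).$$
It follows that $\min(k_1,k_2)=\tilde O(\sqrt n)$, and so $\min(\alpha_1,\alpha_2)=\tilde O(1)$. This is the first assertion. The second follows from
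$$H(\pi_r)-H(\rho)=\frac{\alpha_rB(\pi_r)-ny_r}{B(\pi_r)}=\tilde O\big(\sqrt{k_r/n}\big),$$
since $k_r=\tilde O(1+\alpha_r\sqrt n)$ and $\alpha_r\le|A_1-A_2|+\tilde O(1)$.

(b) Repeat the calculation with $k_2=0$. For a path there is an additional factor $n$ for its starting point. Since the offers are first offers, the excluded area is now $\alpha_1B-\tilde O(1)$. Thus $\alpha_1B$ is the Gamma variable, and the last factor of (7) becomes $(1-y_1)^{k-1}$. Hence $\alpha_1B$ and $ny_1$ are both $k+\tilde O(\sqrt k)$, and $(k-1)y_1=\tilde O(1)$. The assertions follow.

(c) Take $\rho=M$, $\pi_1=M\vee M'$ and $k_2=0$. No two moving proposers $i,j$ can have both $c(i,j)$ and $c(j,i)$ between their respective old and new costs, since they would block $M'$. This excludes an additional area $\alpha_1^2/2-O(nL^2)$. Therefore $\alpha_1=\tilde O(1)$. □

We now return to roommates. Lemma 5(a) and (6) give the following rule, valid q.s. whenever $\pi_1,\pi_2$ and their meet are central:
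$$A_1=\sqrt n+\tilde O(n^{1/5}),\ \ A_2=A_1+\tilde O(1)\quad\Longrightarrow\quad C(\pi_2)=C(\pi_1)+\tilde O(n^{-1/4}).\tag{8}$$
Every stable matching has $A=B=\sqrt n+\tilde O(1)$. Comparing two of them with their join, we see that all have cost $Z_{\rm IP}+\tilde O(n^{-1/4})$.

### 3.3. The effect of the cuts

**Lemma 6.** *In a solvable instance, let $x\in P_{\rm SR}$ and $x_{ij}>0$. Then $j$ pays at least $c(j,i)$ in some stable matching.*

**Proof.** In this proof, partners are partners in the support of $x$. Declare the ordered pair $(i,j)$ *reached*. If $(p,q)$ is reached and $q$ prefers a person $k$ to $p$, the paired inequality gives $V(q,k)<1$. So $k$ has a partner whom he prefers to $q$. Let $m$ be the worst such partner, and declare $(k,m)$ reached. Tightness for $\{k,m\}$ gives
$$V(q,k)+V(k,m)=1.\tag{9}$$

Let $a_k$ be the largest $c(k,p)$ such that $(p,k)$ is reached or $p$ is the best partner of $k$. Let $b_k$ be the smallest $c(k,m)$ such that $(k,m)$ is reached or $m$ is the worst partner of $k$. Then
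$$c(q,k)<a_q\ \Longrightarrow\ b_k<c(k,q).\tag{10}$$
If $a_q$ comes from a reached pair, this holds by construction. Otherwise the paired inequality gives $V(q,k)=0$, which again implies it.

Let $m$ attain $b_k$. Either $(k,m)$ is reached, or tightness makes $k$ the best partner of $m$. In both cases $a_m\ge c(m,k)$, and (10) forces equality. Thus $k\mapsto m$ is injective, and $(a,b)$ are the vectors of a permutation $\omega$. It is stable by (10).

Every stable permutation $\pi$ within the support that has $a_j(\pi)\ge c(j,i)$ satisfies $\pi\ge\omega$. Indeed, in each step of the construction, $a_q(\pi)\ge c(q,p)$ implies $b_k(\pi)\le c(k,m)$ by stability. This implies $a_m(\pi)\ge c(m,k)$ by Lemmas 1 and 2(b).

Suppose that $a_i>c(i,j)$. Then some pair $(q,i)$ is reached, after $r$ steps say, with $i$ preferring $j$ to $q$. These steps and $(i,j)$ form a closed walk of length $2r+1$ of the kind in (1). By (9), its left side is $r+V(i,j)>r$, a contradiction.

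Hence $a_i\le c(i,j)$, and $b_j\ge c(j,i)$ by Lemma 2(b). Taking $\pi=\omega^{-1}$ above gives $\omega\le\omega^{-1}$, and (2) supplies the required matching. □

**Proof of Theorem 3(b).** Fix a stable matching $M$. Let $t_h$ be the largest value of $A$ on a join of $M$ with at most $2^h$ stable matchings. Lemma 5(c) gives $t_0=\sqrt n+\tilde O(1)$. Inductively, Lemma 5(a) gives $t_{h+1}\le t_h+\tilde O(1)$ for $h\le\log_2n$, since all meets involved lie above $M$ and are central. The join $\pi^*$ of all stable matchings is a join of at most $n$ of them. Therefore $A(\pi^*)=\sqrt n+\tilde O(1)$.

Let $\pi$ occur in a decomposition of $x\in P_{\rm SR}$. By Lemma 6 and (2), $\pi\vee\pi^{-1}$ lies between a stable matching and $\pi^*$. By (8), its cost is $Z_{\rm IP}+\tilde O(n^{-1/4})$. This is also the cost of $\pi$, and averaging completes the proof. □

### 3.4. Scanning the lattice

We use Gusfield's procedure for finding rotations [8], revealing the costs gradually as in Ref. [11]. Start at a central permutation $\rho$, and let $i_0$ be the partner of receiver $1$ in $\rho$. Follow the map $i\mapsto\pi^{-1}(f(i))$ from $i_0$ until a cycle closes, eliminate that rotation, and repeat.

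To find a first offer, a proposer scans his cost axis upwards at unit speed, resuming where he last stopped. A pair is revealed only if it is an offer at $\rho$. Let $t$ be the total length scanned and $\pi_t$ the current stable permutation. For each $j$, take the minimum of $b_j(\rho)$ and the values of the offers to $j$ revealed so far. Let $B_\rho(t)$ be the sum of these minima.

An elimination leaves the path leading to the cycle intact, except possibly for its last offer. At any time, the scanned positions and the minima therefore differ from the vectors of $\pi_t$ by a simple path of first offers and one unfinished scan, of length at most $L$. By Lemma 5(b), q.s., for as long as $\pi_t$ is central,
$$A(\pi_t)=A(\rho)+t+\tilde O(1),\qquad H(\pi_t)=A(\rho)+t-\frac{n}{B_\rho(t)}+\tilde O(n^{-1/4}).\tag{11}$$
Put $T=n^{1/5}$.

**Lemma 7.** *Quite surely, if $\rho$ is obtained from a stable matching $M$ by eliminating any set of rotations at $M$, then*
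$$Z_{\rm IP}=C(\rho)+\tilde O(n^{-1/4}),$$
$$Z_{\rm IP}-Z_{\rm FSM}=\tfrac12\max_{0\le t\le T}\big(B(\rho)-B_\rho(t)-t\big)+\tilde O(n^{-1/4}).$$

**Proof.** The first assertion follows from Lemma 5(b) and (8). By (6) and (11),
$$2C(\pi_t)=A(\rho)+t+B_\rho(t)+\tilde O(n^{-1/4})\qquad(t\le T).$$
It remains to show that some $\pi_t$ is nearly optimal.

Take a stable permutation $\pi$ of least cost, with $b\le a$. It is central, and by (2) it lies above a stable matching $M'$. Put $\alpha=A(\pi)-A(M')$. Since $C(\pi)\le C(M')$, Lemma 5(a) and (6) give
$$\frac{(\alpha+\tilde O(1))^2}{4\sqrt n}\le\tilde O\big(n^{-1/4}(1+\alpha)^{1/2}\big).$$
Hence $\alpha=\tilde O(n^{1/6})$. Also,
$$0\le A(\pi\vee M)-A(\pi)\le A(M'\vee M)-A(M')=\tilde O(1).$$
By (11), some $t\le T$ has $A(\pi_t)=A(\pi\vee M)+\tilde O(1)$. Both permutations lie above $M$, so their meet is central. Two applications of (8) give $C(\pi_t)=C(\pi)+\tilde O(n^{-1/4})$. □

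**Poisson approximation.** Each conditioning that we use leaves the pairs independent. Some pairs are known. Each of the others is uniform outside a region of area $\tilde O(1/n)$, which is disjoint from the territory still to be revealed. Scanning preserves this description.

While $i$ scans new territory, offers to $j$ of value $y<b_j(\rho)$ therefore arrive with intensity $(1+\tilde O(1/n))\,dt\,dy$, unless $j=i$ or the pair is known. Known pairs have both costs at most $2L$, and q.s. each person belongs to $\tilde O(1)$ such pairs. The total difference from intensity $dt\,dy$ is thus $\tilde O(n^{-1/2})$ per unit time.

By thinning, we can couple the scan to an *ideal scan*, whose new offers form Poisson processes of unit intensity, so that
$$\text{the expected number of discrepancies by time }t\text{ is }\tilde O(t/\sqrt n).\tag{12}$$
We abandon the coupling if one of the q.s. bounds just used is seen to fail.

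**The ideal curve.** Take $n$ independent unit Poisson processes in the positive quadrant. Let $b_j^\circ(t)$ be the least height of a point of the $j$th process with abscissa at most $t$, and put $B^\circ=\sum_jb_j^\circ$.

Each $b_j^\circ(t)$ is exponential with rate $t$. For $t<t'$, the difference $b_j^\circ(t)-b_j^\circ(t')$ is zero with probability $t/t'$, and is otherwise exponential with rate $t$. It is independent of the values from time $t'$ onwards. Read backwards, $B^\circ(t)-n/t$ thus has independent centred increments, and its variance is $n/t^2$.

For $t$ of order $\sqrt n$ its jumps are q.s. $\tilde O(n^{-1/2})$, with exponential tails. Lindeberg's condition therefore holds on both of the following scales, and the functional central limit theorem gives, locally uniformly,
$$B^\circ(e^r\sqrt n)-e^{-r}\sqrt n\Rightarrow W_0(e^{-2r}),\tag{13}$$
$$n^{1/6}\big[B^\circ(\sqrt n+n^{1/6}z)-B^\circ(\sqrt n)+n^{1/6}z\big]\Rightarrow z^2-\sqrt2\,W_1(z).\tag{14}$$
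Here $W_0,W_1$ are standard Brownian motions. They are independent, because the increments in any window of (14) contribute $o(1)$ to (13).

Fix $\delta>0$ and consider $t=\sqrt n+n^{1/6}z$ in $[\delta\sqrt n,\sqrt n/\delta]$. The left side of (14) then has mean at least $\delta z^2$ and variance $O(|z|)$. By Kolmogorov's inequality on dyadic intervals, it falls below $1$ at some $|z|\ge z_0$ with probability $O(z_0^{-3})$. Consequently its minimum converges to the minimum of the limit, on either half-line or on both. Locations at which it is within $o(1)$ of its minimum converge to the almost surely unique minimizer of the limit (cf. Ref. [10]).

The substitution $z=2^{1/3}r$ turns the limit into $2^{2/3}(r^2-W(r))$. In particular,
$$\zeta_n:=\tfrac12n^{1/6}\max_{0\le t\le T}\big(B^\circ(\sqrt n)-B^\circ(\sqrt n+t)-t\big)\Rightarrow2^{-1/3}\max_{r\ge0}(W(r)-r^2).\tag{15}$$

### 3.5. Counting each solvable instance once

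The law $\mathbb P^*$ weights an instance by its number of stable matchings. We remove this weight with a local form of Mertens' alternating sum [13], for which we give a direct proof.

Let $M$ be stable, let $s_i=c(i,M(i))$, and let $R$ be the set of members of rotations at $M$. Two persons $i,j\in R$ are in *conflict* if $M(i)=j$, or if
$$s_i<c(i,j)<c(i,f(i))\quad\text{and}\quad s_j<c(j,i)<c(j,f(j)).$$
Define
$$w(M)=\sum_U(-\tfrac12)^{d(U)}.$$
The sum is over conflict-free unions $U$ of rotations, including the empty union, and $d(U)$ is the number of rotations in $U$.

Call two perfect matchings $M,M'$ *opposite* if, with $a_i=\max(c(i,M(i)),c(i,M'(i)))$,
$$\text{no pair has both }c(i,j)<a_i\text{ and }c(j,i)<a_j.\tag{16}$$
Opposite matchings are stable.

**Lemma 8.** *Pairing each $i\in U$ with $f(i)$ gives a bijection from the conflict-free unions $U$ to the matchings opposite to $M$. Rotations correspond to alternating cycles. In every solvable instance, $\sum_{M\ {\rm stable}}w(M)=1$.*

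**Proof.** If $U$ is conflict-free, it is disjoint from $M(U)=f(U)$, so we obtain a perfect matching. Suppose that $\{i,j\}$ violates (16). As $M$ is stable, we may assume $c(i,j)\ge s_i$. Then $i\in U$, and $j\ne M(i)$ because $M(i)\notin U$. Since $j$ precedes the first offer of $i$, we have $c(j,i)>s_j$. So $j\in U$, and we have found a conflict.

Conversely, assume (16). Every edge of $M\triangle M'$ is the worse of the two edges for at least one of its ends, and by counting for exactly one. Let $U$ consist of the persons who prefer $M$. Their $M'$-edges are offers, and by (16) they are first offers. It follows that $U$ is a conflict-free union of rotations.

For the identity, fix a stable matching $M_0$, with costs $s_i^0$. Call a rotation at $M$ *good* if its members prefer $M$ to $M_0$. By Lemma 2(c), applied to $M\vee M_0$, it suffices that one member does, and then $c(i,f(i))\le s_i^0$ for every member.

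Exchanging an alternating cycle between $M$ and $M'$ preserves (16). The ordered opposite pairs with $d$ cycles thus fall into classes of size $2^d$, each contributing $(-1)^d$ to $\sum_Mw(M)$. Take an edge $\{i,j\}\in M$ on one of the cycles, with $i\in U$. The corresponding rotation is good exactly when $s_i^0>s_i$. After the cycle is exchanged, the corresponding rotation is good exactly when $s_j^0\ge s_j$. By Lemma 2(b), exactly one of these conditions holds. So each class has exactly one member whose rotations are all good.

Good rotations have no conflicts within or between them, since a conflict would block $M_0$. If there are $d_M$ good rotations at $M$, the total is therefore $\sum_M(1-1)^{d_M}$. By Lemma 2(c), $d_M=0$ exactly when $M=M_0$. □

### 3.6. Planting a stable matching

Fix $\varphi:\mathbb R^2\to[-1,1]$ with Lipschitz constant at most one. Let $\xi_n$ have the law of $\chi_n-\sqrt n$ and be independent of $\zeta_n$. On solvable instances put
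$$F=\varphi\big(Z_{\rm IP}-\sqrt n,\ n^{1/6}(Z_{\rm IP}-Z_{\rm FSM})\big)-\mathbb E\varphi(\xi_n,\zeta_n).$$
We work under $\mathbb P^*$, with fixed matching $M$. Let $N_u$ be the number of conflict-free rotations at $M$ with $u$ members.

**Lemma 9.** *We have $\mathbb E^*F=\tilde O(n^{-1/12})$. Uniformly for $2\le u=\tilde O(\sqrt n)$,*
$$u\,\mathbb E^*N_u=\big(1+\tilde O(n^{-1/2})\big)\prod_{m=0}^{u-1}\frac{n-2m}{n+2m+1},\qquad u\,\mathbb E^*[N_uF]=\tilde O(n^{-1/12}).$$

**Proof.** Prescribe a rotation with $u$ members from distinct pairs of $M$, allowing $u=0$ for the first assertion. Let $M'$ be the resulting matching and $\rho=M\vee M'$. Use as coordinates the $n$ entries of $b(\rho)$ and the $2u$ positive entries of $a(\rho)-b(\rho)$. Their sum is $A$. By Lemma 8, the probability that $M$ is stable and has this conflict-free rotation is the integral of
$$\mathbf 1_{\{a\le1\}}\prod_{\{i,j\}\notin M\cup M'}(1-a_ia_j).$$

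Compare this with $e^{-A^2/2}$, whose integral over $\mathbb R_+^{n+2u}$ is $1/(n+2u-1)!!$. Under the corresponding probability measure, $A$ has law $\chi_{n+2u}$, and the direction is independent and uniform on the simplex. The representation by exponentials shows that q.s. $\max a_i=\tilde O(n^{-1/2})$ and
$$\sum_ia_i^2=2+\tilde O(n^{-1/2}),\qquad\sum_{\{i,j\}\in M\cup M'}a_ia_j=\tfrac12+\tilde O(n^{-1/2}).$$
The logarithm of the ratio of the two integrands is then
$$\tfrac12\sum_i a_i^2+\sum_{M\cup M'}a_ia_j-\tfrac14\Big(\sum_i a_i^2\Big)^2+\tilde O(1/n)=\tfrac12+\tilde O(n^{-1/2}).$$
The ratio is always at most $\exp(\frac32\sum\min(a_i,1)^2)\le e^{3A/2}$. So the exceptional set contributes negligibly, by (5) when $A\le2\sqrt n$ and by the tail of the chi distribution otherwise.

For $u\geq2$ there are $u^{-1}\prod_{m<u}(n-2m)$ rotations to prescribe. This gives the formula for $\mathbb E^*N_u$. We may also replace the conditional law of the coordinates by the comparison law, with total variation error $\tilde O(n^{-1/2})$.

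Under that law, $b/B$ is uniform on the simplex and independent of $(A,B)$. Write $A^2=\chi_n^2+\chi_{2u}^2$, and note that $B/A$ has law Beta$(n,2u)$. Then q.s.
$$A=\chi_n+\frac u{\sqrt n}+\tilde O(n^{-1/4}),\qquad B=\chi_n-\frac u{\sqrt n}+\tilde O(n^{-1/4}).$$
Hence $C(\rho)-\sqrt n=\xi_n+\tilde O(n^{-1/4})$.

By (12), the scan from $\rho$ up to time $T$ is ideal except with probability $\tilde O(n^{-3/10})$. The ideal scan can be realized as
$$B_\rho(t)=\lambda B^\circ(\sqrt n+\lambda t),\qquad\lambda=B/B^\circ(\sqrt n),$$
with $B^\circ$ independent of $(A,B,\xi_n)$. Indeed, $b^\circ(\sqrt n)/B^\circ(\sqrt n)$ is uniform on the simplex, and the rescaling preserves area.

Quite surely $\lambda=1+\tilde O(n^{-1/2})$. Beyond time $\sqrt n$, the mean decrease of $B^\circ$ over an interval is at most its length. Replacing $\lambda$ by $1$ therefore changes the maximum in Lemma 7 by $\tilde O(T/\sqrt n)$ in mean. Lemma 7 now gives both assertions about $F$, the largest error being $n^{1/6}\cdot\tilde O(n^{-1/4})$. Failures of q.s. properties contribute negligibly to these expectations, since $uN_u\le n$. □

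### 3.7. Conditioning on solvability

The terms of $w=w(M)$ cancel heavily, so we cannot estimate them separately. Instead we rearrange the first offers within $R$, and perform the cancellation conditionally. In this subsection we set $w=0$ if $M$ is not regular.

Put $k=|R|$. The map $\tau(i)=M(f(i))$ is a derangement of $R$. Let $G$ record:

- the vector $s$, the set $R$, and all the numbers $c(i,f(i))$;
- the receiver and the value of the first offer of each $i\notin R$;
- for each $j\in M(R)$, the value of the first offer that it receives from $R$, but not its proposer;
- the conflicting pairs and their costs.

If $M$ is not regular, or someone has no offer of cost at most $2L$, let $G$ record the whole instance.

Let $\delta_m$ be the probability that a uniform permutation of $m$ objects is a derangement. Let $q_u$ be the fraction of $u$-subsets of $R$ that are conflict-free. Define
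$$\nu_u=q_u\,\delta_{k-u}/\delta_k\quad(u\le k),\qquad\nu_u=0\quad(u>k),$$
$$\sum_{u\ge0}\gamma_uz^u=\exp\Big(-\tfrac12\sum_{l\ge2}z^l/l\Big)=(1-z)^{1/2}e^{z/2}.$$
The derivative of the last function is $-\frac z2(1-z)^{-1/2}e^{z/2}$. Hence
$$\gamma_0=1,\quad\gamma_1=0,\quad-\gamma_u=\Theta(u^{-3/2})\ \ (u\ge2),\quad\sum_u\gamma_u=0.\tag{17}$$
Since $|\delta_m-e^{-1}|\le1/(m+1)!$, we also have
$$\sum_u(\nu_u-1)_+=O(1),\qquad\sum_u|\gamma_u|(\nu_u-1)_+=O(k^{-3/2}).\tag{18}$$

**Lemma 10.** *There is a $G$-measurable event $\mathcal G$, of $\mathbb P^*$-probability $1-\tilde O(n^{-1/3})$, on which $n^{1/3}\le k=\tilde O(\sqrt n)$, such that for every $G$-measurable $h$ with $|h|\le2$ and every $u\ge2$,*
$$u\,\mathbb E^*[N_uh]=\mathbb E^*[\nu_uh;\mathcal G]+\tilde O(n^{-1/3}),\tag{19}$$
$$\mathbb E^*[wh]=\sum_{u\ge 0}\gamma_u\,\mathbb E^*[\nu_uh;\mathcal G]+O(n^{-1/3+o(1)}).\tag{20}$$
*Moreover, $\mathbb E^*|w|=\tilde O(n^{-1/4})$ and $\mathbb E^*w^2=\tilde O(1)$.*

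**Proof.** *There are few conflicts.* Condition on a regular $s$, and put $S=\sum s_j$ and $p_j=s_j/S$. Prescribe a set $U$ of $u$ persons and the permutation induced on it by their first offers. Integrating the excluded area as in Lemma 5 bounds the probability of this event by
$$\prod_{j\in M(U)}\frac{s_j}{(1-L^2)(S-4L)}=\big(1+\tilde O(1/n)\big)^u\prod_{j\in M(U)}p_j.\tag{21}$$
By Maclaurin's inequality, the sum of the last product over all sets and permutations is at most $e^{-u(u-1)/(2n)}$. So the sum of (21) is at most $2$, for every $u$.

Let $d$ be the number of rotations and $l$ a positive integer. Expand $(1+l)^d$ as a sum over unions of rotations. For a uniform permutation of $u$ objects, the mean of $l^{\#\text{cycles}}$ is $\binom{u+l-1}{u}$. Hence
$$\mathbb E^*\big[(1+l)^d;\,k\le m\mid s\big]\le2\sum_{u\le m}\binom{u+l-1}u\le2(m+1)^l.\tag{22}$$

By Lemma 5(b), q.s. $k=\tilde O(\sqrt n)$. For $u$ in this range, (21) bounds the probability that $U$ is a union of rotations by twice the probability that $u$ independent samples from $p$ produce $M(U)$. As $\max p_j=\tilde O(1/n)$, such samples q.s. contain only $\tilde O(1)$ pairs of $M$.

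Given the first offers of $U$, all of cost at most $2L$, the other pairs outside $M$ are independent. Each has both costs at most $2L$ with probability $O(L^2)$. So q.s. only $\tilde O(1)$ such pairs lie within $U\cup M(U)$. A union bound using (21) now shows that q.s. the following two numbers are $\tilde O(1)$: the number $r$ of persons in conflicts, and the number of $j\in M(R)\setminus R$ with $f(j)\in R$.

Let $\mathcal G_0$ be the event that $M$ is regular, that all first offers cost at most $2L$, and that these bounds and the bound on $k$ hold. Put $\mathcal G=\mathcal G_0\cap\{k\ge n^{1/3}\}$.

*The derangement is almost uniform.* Fix $G$ in $\mathcal G_0$ and write $t_i=c(i,f(i))$. Given $\tau$ as well, the only condition on an unrecorded pair is that it avoid
$$E_{ij}=\big([0,t_i)\times[0,s_j)\big)\cup\big([0,s_i)\times[0,t_j)\big),$$
enlarged to $[0,t_i)\times[0,t_j)$ when $i,j\in R$. This region does not depend on $\tau$.

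A derangement is compatible with $G$ exactly when the pairs $\{i,M(\tau(i))\}$ are distinct, have distinct ends, and are not recorded in $G$. The set of cyclic persons remains $R$, because all other persons lead into $R$. A compatible derangement has conditional probability proportional to
$$\prod_{i\in R}\big(1-|E_{i,M(\tau(i))}|\big)^{-1}=1+\tilde O(k/n).$$

Call an arc $i\to i'$ *exceptional* if both its ends are in conflicts, or if $M(i')\notin R$ and $f(M(i'))=i$. There are $\tilde O(1)$ exceptional arcs, and every derangement avoiding them is compatible. A uniform derangement contains a given arc with probability $1/(k-1)$.

Let $k_0$ be a sufficiently large power of $\log n$. For $k\ge k_0$, the conditional density of $\tau$ with respect to a uniform derangement is therefore at most $2$. It equals $1+\tilde O(1/k)$ on derangements without exceptional arcs.

*Moments of $w$.* Suppose that $d'$ rotations contain a person in conflict. Then
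$$|w|\le(3/2)^{d'}\,2^{-(d-d')}.$$
Build a uniform permutation of $R$ by inserting the persons one at a time, those in conflicts first. The $m$th person starts a new cycle with probability $1/m$, independently of the others. The mean of the bound above is thus
$$\prod_{m\le r}\Big(1+\frac1{2m}\Big)\prod_{r<m\le k}\Big(1-\frac1{2m}\Big)=\tilde O(k^{-1/2}),$$
and each of its fixed moments is $\tilde O(1)$. The same bounds hold for a uniform derangement, and hence conditionally on $G$ when $k\ge k_0$.

For $k<k_0$ use (22). Outside $\mathcal G_0$ use (22) with $m=n$ and the Cauchy–Schwarz inequality. We conclude that every fixed moment of $|w|$ is $\tilde O(1)$. By Hölder's inequality, an event of probability $\tilde O(n^{-1/3})$ contributes at most $n^{-1/3+o(1)}$ to the mean of $|w|$. This is true under $\mathbb P^*$, and for a uniform derangement when $G\in\mathcal G_0$.

*The conditional means.* Under a uniform derangement, a given $u$-set is invariant and carries a given derangement with probability $\frac{(k-u)!}{k!}\,\delta_{k-u}/\delta_k$. So the means of $uN_u$ and $w$ are exactly $\nu_u$ and $\sum_u\gamma_u\nu_u$. By symmetry, the derangements containing a given arc contribute $O(1/k)$ to the mean of $u$ times the number of all $u$-cycles. Thus, on $\mathcal G$,
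$$u\,\mathbb E^*[N_u\mid G]=\nu_u+\tilde O(n^{-1/3}),\qquad\mathbb E^*[w\mid G]=\sum_u\gamma_u\nu_u+O(n^{-1/3+o(1)}).\tag{23}$$

For an integer $m$ with $n^{1/3}\le m\le\sqrt n$, average the first equation over $m\le u<2m$ and take expectations. These $N_u$ vanish when $k<m$. Lemma 9 and (18) give
$$\mathbb P^*(k<m)=O(m^2/n)+\tilde O(n^{-1/3}).$$
This proves the estimate for $\mathbb P^*(\mathcal G)$. Summing $\tilde O(k^{-1/2})$ over dyadic ranges of $k$ gives $\mathbb E^*|w|=\tilde O(n^{-1/4})$.

Finally, $u\,\mathbb E^*[N_u\mid G]=\tilde O(1)$ throughout $\mathcal G_0$. This follows from the density bound if $k\ge k_0$, and from $uN_u\le k$ otherwise. The complement of $\mathcal G$ therefore contributes only the errors allowed in (19) and (20), and both follow from (23). □

**Proof of Theorem 3(a).** Let $\rho$ be obtained by eliminating all rotations at $M$. Its vectors are determined by $G$. Given $(G,\tau)$, consider the ideal scan from $\rho$. A proposer outside $R$ begins with a stretch of his list that is recorded in $G$, and continues with a fresh Poisson list. A proposer in $R$ has a fresh Poisson list from the outset.

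Name each proposer after his partner in $\rho$, and measure his costs from his starting position. This description of the scan does not involve $\tau$. Hence the law of the ideal curve $B_\rho(\cdot)$ depends only on $G$. By Lemma 7 and (12), there is a function $h$ of $G$, with $|h|\le2$, such that
$$\mathbb E^*[F\mid G,\tau]=h+\tilde O(n^{-1/12})$$
apart from a bounded error whose absolute value has negligible mean. Lemmas 9 and 10 now give
$$\mathbb E^*[wF]=\sum_u\gamma_u\,\mathbb E^*[\nu_uh;\mathcal G]+O(n^{-1/3+o(1)}),\tag{24}$$
$$\mathbb E^*[h;\mathcal G]=\tilde O(n^{-1/12}),\qquad\mathbb E^*[\nu_uh;\mathcal G]=\tilde O(n^{-1/12})\quad(u\ge2).$$

Split the sum in (24) at $u_0=n^{11/24}$. By (17), the terms with $u>u_0$ contribute $\tilde O(u_0^{-1/2}n^{-1/12})$. The other terms would satisfy the same bound if every $\nu_u$ were replaced by $1$, because $\sum_{u\le u_0}\gamma_u=O(u_0^{-1/2})$.

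Lemma 9 and (19), applied to the constant function, show that $\mathbb E^*[1-\nu_u;\mathcal G]=O(u^2/n)+\tilde O(n^{-1/3})$. By (18), the replacement therefore costs at most
$$2\sum_{u\le u_0}|\gamma_u|\,\mathbb E^*\big[|1-\nu_u|;\mathcal G\big]=\tilde O\big(u_0^{3/2}/n+n^{-1/3}\big).$$
Altogether, $|\mathbb E^*[wF]|\le n^{-5/16+o(1)}$.

On the other hand, (17) and (18) show that on $\mathcal G$
$$\sum_u\gamma_u\nu_u=\sum_{u\ge2}|\gamma_u|(1-\nu_u)\ge\sum_{u>k}|\gamma_u|-O(k^{-3/2})\ge n^{-1/4-o(1)}.$$
So $\mathbb E^*w\ge n^{-1/4-o(1)}$ by (20).

Lemma 8 and symmetry give, up to negligible errors,
$$\mathbb E[F;\text{solvable}]=\mathbb EX\cdot\mathbb E^*[wF],\qquad\mathbb P(\text{solvable})=\mathbb EX\cdot\mathbb E^*w.$$
The errors come from instances with an irregular stable matching, and are controlled by the bound on $\mathbb E^*w^2$. Dividing, we obtain
$$\big|\mathbb E[F\mid\text{solvable}]\big|\le n^{-1/16+o(1)},\tag{25}$$
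uniformly in $\varphi$. Since $\xi_n\Rightarrow\xi$, the joint limit follows from (15).

Finally, $|Z_{\rm IP}-\sqrt n|$ is always at most $n$, and is q.s. $\tilde O(1)$. Any fixed power of $Z_{\rm IP}-\sqrt n$ can therefore be truncated, with negligible error, to a function whose supremum and Lipschitz constant are $\tilde O(1)$. The same holds for $\xi_n$, whose moments converge to those of $\xi$. So (25) gives convergence of all moments. □

## 4. Comparison with computational experience

The costs in Table 1 of Ref. [18] are uniform on $(0,100)$. On that scale, Theorem 3 gives mean $100\sqrt n+o(1)$ and limiting standard deviation $100/\sqrt2\approx70.7$. The reported standard deviations, for $10\le n\le60$, lie between $56.58$ and $65.73$. The reported mean for $n=60$ is $744.39$, while $100\sqrt{60}\approx774.6$.

The basic relaxation solved 405 of the 438 solvable instances for $n=10$, and 246 of 337 for $n=60$. Theorem 3 shows that its success probability tends to zero. With the cuts, the second count rose to 333. Theorem 3 shows that the cuts also improve the order of the gap, from $n^{-1/6}$ to at most $n^{-1/4+o(1)}$.

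## 5. Applications of the approach

Let $\operatorname{rk}(i,j)$ be the position of $j$ in the list of $i$, the first choice having rank one. Chernoff bounds show that q.s., for all $i,j$,
$$n\,c(i,j)\le2\big(\operatorname{rk}(i,j)+\log^2n\big),\qquad\operatorname{rk}(i,j)\le2\big(n\,c(i,j)+\log^2n\big).\tag{26}$$

We first consider $n$ men and $n$ women with independent uniform costs. Here $A$ and $B$ are the total costs of the two sides. Let $(A_{\rm opt},B_{\rm opt})$ belong to a stable marriage minimizing $A+B$. Let $(A_{\rm eq},B_{\rm eq})$ belong to a *sex-equal* one, which minimizes $|A-B|$. For real $r$, let $Y_n(r)$ be the value of $(AB-n)/\sqrt n$ at any stable marriage whose $A$ is closest to $e^r\sqrt n$.

**Theorem 11.** *(a) The process $Y_n$ converges in distribution, locally uniformly, to the stationary Ornstein–Uhlenbeck process with mean zero and covariance $e^{-|r-r'|}$.*

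*(b) With $\eta$ standard normal and independent of $W$, the following limits hold jointly:*
$$A_{\rm opt}+B_{\rm opt}-2\sqrt n\Rightarrow\eta,$$
$$n^{-1/6}(A_{\rm opt}-B_{\rm opt})\Rightarrow2^{4/3}\operatorname*{argmax}_{t\in\mathbb R}\,(W(t)-t^2),$$
$$n^{1/6}(A_{\rm eq}+B_{\rm eq}-A_{\rm opt}-B_{\rm opt})\Rightarrow2^{2/3}\max_{t\in\mathbb R}\,(W(t)-t^2).$$

The law of the maximizer is Chernoff's distribution [3,7].

**Proof.** Fix a small $\delta>0$, and call $\delta\sqrt n\le A\le\sqrt n/\delta$ the window. By Lemma 4 with $K=\log n$, q.s. all stable marriages in the window have $\max b_j\le L_0:=n^{-1/2}\log^3n$. By Pittel's result on the least total rank [14], together with (26) and Lemma 4(a), the window contains a stable marriage with probability tending to one.

Run deferred acceptance, with each woman refusing costs above $L_0$. On the events just described, it ends in a perfect stable marriage $\rho$ that lies below all those in the window. Since $B(\rho)\le nL_0$, this marriage is central for $K=\log^3n$. Continue from $\rho$ with the scan of Section 3.4.

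In both phases let the men scan at unit speed, and reveal just the pairs whose cost to the woman is below $L_0$. Measure time from the start of the first phase, so that this phase ends at time $A(\rho)$. A woman without a proposal receives one at rate at least $L_0$. Hence $A(\rho)\le\sqrt n/\log n$ with probability tending to one.

The coupling (12) applies to both phases. It has $\tilde O(1)$ expected discrepancies by time $O(\sqrt n)$, and each changes the sum of the women's minima by at most $L_0$. Within the window, q.s. all $b_j^\circ(t)$ are below $L_0$. So, with probability tending to one, the sum of the minima is $B^\circ(t)+O(n^{-1/3})$ throughout the window.

Given any stable $\pi$ in the window, compare it with $\pi_t$ at time $t=A(\pi)$. Their meet lies above $\rho$ and is central. Lemma 5(a) and (11) give, simultaneously for all such $\pi$,
$$B(\pi)=B^\circ(A(\pi))+\tilde O(n^{-1/4}).\tag{27}$$
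By (11), every point of the window is within $\tilde O(1)$ of some $A(\pi)$. Thus (13) shows that $Y_n(r)\Rightarrow e^rW_0(e^{-2r})$, which is the process in (a).

For $\delta$ small enough, Lemma 4(a) places the optimal and the sex-equal marriages in the window. By (27), their costs are read from $t+B^\circ(t)$ with error $o(n^{-1/6})$. The sex-equal marriage has $A=\sqrt n+\tilde O(1)$. The optimal marriage has $A=\sqrt n+n^{1/6}z_n$, where $z_n$ minimizes the left side of (14) up to $o(1)$ in probability. For it, $A-B-2n^{1/6}z_n$ is bounded in probability. Part (b) follows from (13), (14), and the discussion of minima after them. □

The classical egalitarian objective is the sum of the ranks. It obeys the same laws.

**Theorem 12.** *For independent uniformly random preference lists, Theorems 3 and 11 remain true with costs $\operatorname{rk}(i,j)/n$.*

**Proof.** Generate the lists from uniform costs, and condition on a regular permutation and its vectors. Each rank sum is then a constant plus a sum of independent bounded variables, one for each unused pair, of total mean $\tilde O(n^{3/2})$. It is therefore q.s. within $\tilde O(n^{3/4})$ of its conditional mean. This holds simultaneously for all regular permutations, since their expected number is polynomial.

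For marriage, an unused pair contributes to the rank of man $i$ with probability $(a_i-a_ib_j)/(1-a_ib_j)$. The men's conditional mean is thus $nA+(n-AB)+\tilde O(\sqrt n)$, and likewise for the women.

For roommates, the corresponding probabilities for the proposer and receiver copies of $i$ are, up to $\tilde O(n^{-3/2})$,
$$a_i-a_ib_j-b_ia_j+b_ib_j\qquad\text{and}\qquad b_i-b_ia_j.$$
The pairs used by the permutation contribute $2n+u$, with $u$ as in Lemma 4. The mean of the total is
$$n(A+B)+2(n-AB)+\big(u-B(A-B)\big)+\tilde O(\sqrt n).$$

By Lemma 4, the change of objective therefore alters the costs of central permutations by only $\tilde O(n^{-1/4})$. By (26), every permutation relevant to the optima, or to a fixed window, is central. For roommates we first replace $\pi$ by $\pi\vee\pi^{-1}$, which preserves both objectives. The error is $o(n^{-1/6})$, so all the limits are unchanged. The error bound holds q.s., so Theorem 3(b) and the convergence of moments are unchanged too. □

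In particular, given solvability, the egalitarian roommates cost has mean $n^{3/2}+o(n)$ and variance $(\frac12+o(1))n^2$. In the egalitarian stable marriage, the rank sums of the two sides differ by order $n^{7/6}$ in probability. Passing to a sex-equal marriage raises the total by order $n^{5/6}$.

## 6. Conclusions

For independent uniform costs, and given solvability, all stable roommates matchings share a single Gaussian fluctuation of constant size. This explains the nearly constant standard deviation observed by Teo and Sethuraman. The basic relaxation gains order $n^{-1/6}$ by moving along the lattice of the doubled market, and the odd cyclic preference inequalities remove almost all of that gain. The same lattice analysis gives limit laws for optimal and sex-equal stable marriages.

We have not determined the limiting probability that $Z_{\rm SR}=Z_{\rm IP}$. That question concerns the scale $n^{-1/4}$, on which our estimates give only an upper bound.
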